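\documentclass[11pt]{article}
\usepackage{fullpage,amsmath,amssymb,amsthm,hyperref}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newcommand{\E}{\mathbb E}
\newcommand{\R}{\mathbb R}
\newcommand{\cN}{\mathcal N}
\newcommand{\eps}{\varepsilon}
\newcommand{\cost}{\operatorname{cost}}
\newcommand{\Cov}{\operatorname{Cov}}

\title{Latent inner product recovery for every fixed kernel:\\ statistical and low-degree thresholds in the dense Gaussian model}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Consider a graph with i.i.d.\ latent locations $z_1,\dots,z_n\sim\cN(0,I_d/d)$, in which $i$ and $j$ are adjacent with probability $f(\sqrt d\langle z_i,z_j\rangle)$. Here $d\to\infty$, and $f$ is any fixed, known, nonconstant measurable function. The goal is to estimate the inner products consistently, up to signs if $f$ is even. The rate-distortion bound of Mao and Zhang shows that $n\gg d$ is necessary. We prove that it is sufficient for every $f$. We also find, for every $f$, an exponent $\gamma$ such that a polynomial-time algorithm succeeds if $n\ge d^{\gamma+\eps}$, while all polynomial estimators of degree up to a small power of $d$ fail if $n\le d^{\gamma-\eps}$. Let $k$ be the first positive index and $\ell$ the first odd index in the Hermite expansion of $f$. Then $\gamma$ equals $(k+1)/2$ if $\ell\le k+1$, equals $2\ell/(\ell+1)$ if $k=2$, and equals $(k+2)/2$ otherwise. In particular, kernels with $k=2$ already give infinitely many exponents $3/2,5/3,7/4,\dots,2$. No smoothness, genericity or edge noise is assumed.
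\end{abstract}

\section{Introduction}

In a latent space model of a network \cite{HRH02,Pen03}, each vertex has a hidden location, and the probability of an edge depends on the locations of its endpoints. We study the dense Gaussian version. Let $z_1,\dots,z_n$ be i.i.d.\ $\cN(0,I_d/d)$ and fix a measurable kernel $f:\R\to[0,1]$. Given the locations, the edges are independent, with
\begin{equation}\label{eq:model}
A_{ij}\sim\mathrm{Bernoulli}(f(g_{ij})),\qquad g_{ij}:=\sqrt d\,\langle z_i,z_j\rangle .
\end{equation}
The step kernel $f(x)=\mathbf 1\{x\ge t\}$ gives the usual random geometric graph. The task is to estimate the inner products from $A$.

Mao and Zhang \cite{MZ24} proved by rate-distortion theory that this is impossible when $n=O(d)$. Their argument only counts the bits in $A$, so it applies to every kernel. The matching positive results are much more specific. For the step kernel, a spectral method succeeds when $n\gg d\log n$ \cite{FZ26,MM26}, improving on \cite{LS23}. For smooth kernels of the unscaled inner product on the sphere with nonzero derivative at the origin, Mao, Wu and Xu \cite{MWX26} showed that a spectral method reaches the recovery threshold. All of these results use the linear component of the kernel. This leaves two questions. For which kernels is the entropy bound tight? And when the linear component is absent, how many vertices does an efficient algorithm need?

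We answer both questions for every nonconstant $f$ in \eqref{eq:model}, the second at the level of exponents and within the low-degree framework. The entropy bound is always tight (Theorem~\ref{thm:stat}). Efficient recovery is governed by an explicit exponent $\gamma(f)$: low-degree polynomials fail below $n=d^{\gamma}$ (Theorem~\ref{thm:lower}), and a polynomial-time algorithm succeeds above it (Theorem~\ref{thm:upper}). In single-index models, a single Hermite index determines the analogous threshold \cite{DPLB24}. Here it does not. An odd Hermite coefficient of arbitrarily high order can change $\gamma$, and our algorithm reaches that coefficient by counting \emph{books}, that is, sets of triangles with a common edge.

The lower bound starts from the cumulant method of Schramm and Wein \cite{SW22} and has two new ingredients. The first is an inequality for families of cycles glued along edges, proved by edge contraction. It shows that no subgraph count gives a better exponent than paths and books. The second is an approximate dual basis, which removes the requirement in \cite{SW22} that edge probabilities stay away from $0$ and $1$. It is related in spirit to the dual certificates of \cite{SW25} and the almost orthonormal bases of \cite{CGGV25}.

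Subgraph counts have been used in several neighboring problems. Signed triangles were introduced for detecting geometry in \cite{BDER16}; see \cite{BB24} for general subgraphs and \cite{MWX26,HL26} for general kernels. In block models with many communities, subgraph counts allow recovery below the Kesten--Stigum bound \cite{CMSW25,CGV25}, and books play a similar role here.

\section{Main results}

Throughout, $f$ is fixed and not almost everywhere constant, and $d\to\infty$. Let $g\sim\cN(0,1)$ and let $h_0,h_1,\dots$ be the orthonormal Hermite polynomials. Put $a_j:=\E[f(g)h_j(g)]$ and $p:=a_0\in(0,1)$.

\begin{definition}[Recovery exponent]
Let $k$ be the smallest $j\ge1$ with $a_j\ne0$. Let $\ell$ be the smallest odd $j$ with $a_j\ne0$, with $\ell=\infty$ if $f$ is even. Define
\begin{equation}\label{eq:gamma}
\gamma=\gamma(f):=\begin{cases}
(k+1)/2&\text{if }\ell\le k+1,\\
2\ell/(\ell+1)&\text{if }k=2\text{ and }\ell\ge5,\\
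(k+2)/2&\text{if }k\ge4\text{ and }\ell\ge k+3,
\end{cases}
\end{equation}
where the middle expression equals $2$ if $\ell=\infty$.
\end{definition}

The cases are exhaustive because $\ell=k$ when $k$ is odd. If $f$ is even, replacing $z_i$ by $-z_i$ does not change the law of the graph, so only $|g_{ij}|$ can be estimated. We therefore set $r:=2$ if $f$ is even and $r:=1$ otherwise, and define the estimand and the risk by
\[
X_{ij}:=h_r(g_{ij}),\qquad \mathcal R(\hat X):=\binom n2^{-1}\sum_{i<j}\E(\hat X_{ij}-X_{ij})^2 .
\]

\begin{theorem}[Low-degree lower bound]\label{thm:lower}
For every $\eps>0$ there is $c=c(f,\eps)>0$ such that the following holds. If $2\le n\le d^{\gamma-\eps}$ and each entry of $\hat X$ is a polynomial in $A$ of degree at most $d^c$, then
\[
\mathcal R(\hat X)\ge1-\frac{a_r^2}{p(1-p)}-o(1).
\]
\end{theorem}

The constant on the right is the limiting risk of estimating $X_{ij}$ from the single bit $A_{ij}$. It is positive because $h_r(g)$ is not two-valued, and it equals $1$ if $k>r$. Thus the rest of the graph is of no help to a low-degree estimator. Such a bound is evidence of computational hardness, but it is not a lower bound for all efficient algorithms; see \cite{BHJK25} for limitations of the framework.

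\begin{theorem}[Efficient recovery]\label{thm:upper}
For every $\eps>0$, if $n\ge d^{\gamma+\eps}$, then a polynomial-time estimator, depending on $f$, $d$ and $\eps$, achieves $\mathcal R(\hat X)\to0$.
\end{theorem}

\begin{theorem}[Statistical threshold]\label{thm:stat}
As $n,d\to\infty$, the infimum of $\mathcal R(\hat X)$ over all estimators tends to zero if and only if $n/d\to\infty$.
\end{theorem}

We have $\gamma=1$ if $a_1\ne0$ and $\gamma\ge3/2$ otherwise. So the statistical and low-degree exponents agree exactly when $f$ has a linear component. Every value in \eqref{eq:gamma} occurs: take $f=\frac12+Q\mathbf 1_{[-1,1]}$ with a small polynomial $Q$ chosen to prescribe finitely many $a_j$. A gap already appears for a simple noiseless graph.

\begin{corollary}[Two-sided threshold graph]
Let $A_{ij}=\mathbf 1\{|g_{ij}|\ge t\}$ for a fixed $t>0$, and let $n,d\to\infty$. The values $g_{ij}^2$ can be estimated consistently if and only if $n\gg d$. This can be done in polynomial time if $n\ge d^{2+\eps}$. It cannot be done by polynomials of degree $d^{c}$ if $n\le d^{2-\eps}$, for some $c=c(t,\eps)>0$.
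\end{corollary}

\begin{proof}
The kernel is a nonconstant nondecreasing function of $x^2$, so $\ell=\infty$ and $a_2>0$.
\end{proof}

\paragraph{Open problems.}
\begin{itemize}
\item \emph{Critical window:} We lose factors $d^{\pm\eps}$. Is there a transition at a constant multiple of $d^\gamma$?
\item \emph{Spherical locations:} For $k\ge3$, the algorithm of Section~\ref{sec:paths} uses the fluctuations of the norms $\|z_i\|$. The classification on the sphere may therefore be different.
\item \emph{Sparse graphs:} The bound of \cite{MZ24} holds at every edge density. Books are rarer in sparse graphs, so we expect the exponent to depend on the density.
\end{itemize}

\paragraph{Notation.}
Put $\tau:=d^{-1/2}$ and write $z_i=(1+\tau\xi_i)\theta_i$, where $\theta_i$ is uniform on the unit sphere and independent of $\xi_i$. Let $\bar g_{ij}:=\sqrt d\langle\theta_i,\theta_j\rangle$. The law of $(\xi_1,\xi_2,g_{12})$ has bounded moments of each order and converges in total variation to $\cN(0,\frac12)^{\otimes2}\otimes\cN(0,1)$. If $n$ is polynomial in $d$, then with probability $1-o(1)$,
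\begin{equation}\label{eq:typical}
|\xi_i|\le\log d\quad\text{for all }i.
\end{equation}
Let $q_j$ be the orthonormal polynomials for the law of $\bar g_{12}$. For fixed $j$, the coefficients of $q_j-h_j$ are $O(1/d)$. The addition formula \cite{DX13} reads
\begin{equation}\label{eq:addition}
q_j(\bar g_{12})=N_j^{-1/2}\sum_{a=1}^{N_j}Y_{j,a}(\theta_1)Y_{j,a}(\theta_2),\qquad |q_j(\bar g_{12})|\le N_j^{1/2}.
\end{equation}
Here the $Y_{j,a}$ are orthonormal spherical harmonics, $N_j$ is nondecreasing in $j$, and $N_j\sim d^j/j!$. For matrices, $\|\cdot\|$ is the spectral norm and $\circ$ is the entrywise product.

\section{Proof of Theorem~\ref{thm:lower}}

Section~\ref{sec:comb} proves the inequality that produces $\gamma$. Section~\ref{sec:cum} turns it into bounds on cumulants, and Section~\ref{sec:dual} turns these into a bound on the risk.

\subsection{A combinatorial inequality}\label{sec:comb}

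A \emph{piece} is a loopless multigraph $W$ with even degrees whose underlying simple graph is a single edge or is $2$-connected. Its cost is $\cost(W):=\max\{|W|-2,1\}$, where $|W|$ counts edges with multiplicity. Note that $\cost(W)\ge|W|/3$.

Consider a finite family of pieces, with repetitions allowed. Its cost is the sum of the costs, and $m_e$ denotes the total multiplicity of an edge $e$ of its union. The family is \emph{linked} if any two members are joined by a chain of members in which consecutive ones share an edge. An integer $m$ is \emph{admissible} if $m\ge k$ and, when $m$ is odd, $m\ge\ell$. Sums of admissible integers are admissible.

\begin{proposition}\label{prop:comb}
Suppose that a linked family of pieces spans $v$ vertices, and that $m_e$ is admissible for every edge of its union except possibly one edge $e_0$. Then its cost is at least $\gamma(v-2)$.
\end{proposition}

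The proof contracts edges one at a time. Contraction does not preserve admissibility, so we replace this constraint by a penalty $u(m_e)$.

\begin{lemma}\label{lem:u}
There are nonnegative functions $u$ on $\{1,2,\dots\}$ and $\lambda$ on $\{0,1,\dots\}$, with $\lambda$ superadditive, such that:
\begin{enumerate}
\item[(i)] $u(m)=0$ for admissible $m$, and $0\le u(m)-u(m+2)\le1$ for all $m$;
\item[(ii)] $m+u(m)\ge\gamma+\lambda(m)$ and $m+2u(m)\ge2\gamma-2$ for all $m$;
\item[(iii)] $u(a+b)\le u(a+t)+u(b+t)+\lambda(t)$ for all integers $a,b,t\ge0$ of which at most one is zero.
\end{enumerate}
\end{lemma}

\begin{proof}
We follow the three cases of \eqref{eq:gamma}. In each case, (i) and superadditivity can be read off the formulas.

\emph{Case $\ell\le k+1$.} Take $u(m)=(k-m)_+/2$ and $\lambda(t)=(t-1)_+/2$. Then (ii) follows from $u(m)\ge(k-m)/2$. For (iii) we may assume $a\ge1$, and then $u(a+b)\le u(b+t)+(t-a)_+/2$.

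\emph{Case $k=2$, $\ell\ge5$.} Let $\delta:=2-\gamma=2/(\ell+1)$. Take
\[
u(2i)=0,\qquad u(2i+1)=\big(1-\delta(i+1)\big)_+,\qquad\lambda(t)=\delta\lfloor t/2\rfloor .
\]
The quantity $m+u(m)-\gamma-\lambda(m)$ equals $(2-\delta)(i-1)$ for $m=2i$, and is at least $2i(1-\delta)$ for $m=2i+1$. Since $\gamma\le2$, this gives both parts of (ii). In (iii) we may assume that $a+b$ is odd and that $a\equiv t\pmod2$. Then $u(a+b)\le u(b+t)+\delta(t-a)_+/2\le u(b+t)+\lambda(t)$.

\emph{Case $k\ge4$, $\ell\ge k+3$.} Here $k$ is even. Take
\[
u(m)=\big(k/2-\lfloor m/2\rfloor\big)_++\mathbf 1\{m=k+1\},\qquad\lambda(t)=\lfloor(t-1)/2\rfloor_+ .
\]
Then (ii) follows from $u(m)\ge k/2-\lfloor m/2\rfloor$. For (iii), suppose first that $a+b$ is even, with $a\ge1$. Then $u(a+b)-u(b+t)\le\lfloor(t-a)/2\rfloor_+\le\lambda(t)$. Suppose next that $a+b$ is odd, with $a\equiv t\pmod2$. By (i),
\[
u(a+b)-u(b+t)\le(t-a)_+/2 .
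\]
This suffices if $a\ge1$. It also suffices if $a=0$ and $t\le k-2$, since then $u(t)\ge1$. There remains $a=0$ with $b$ odd and $t\ge k$ even. If $b\ge3$, then $u(b)\le k/2-1\le\lambda(t)$, where we use $k\ge4$. If $b=1$, then $u(1)=k/2\le u(t+1)+\lambda(t)$, because $u(k+1)=1$.
\end{proof}

From now on, a cycle is a simple cycle of length at least three.

\begin{lemma}\label{lem:cycles}
Let $\mathcal C$ be a nonempty linked family of cycles spanning $v$ vertices, and let $e_0$ be an edge of its union. Then
\[
P:=\cost(\mathcal C)+\sum_{e\ne e_0}u(m_e)-\gamma(v-2)\ge(\gamma-2)_+ .
\]
\end{lemma}

\begin{proof}
We use induction on $v$. If $v=3$, the family consists of $t$ copies of a triangle. Then $P=t+2u(t)-\gamma$, and (ii) applies.

Let $v\ge4$. If an edge of the union is a chord of a member, replace that member by the two cycles through the chord. The cost and the union do not change, and the family stays linked. The multiplicity of the chord grows by two, so $P$ does not increase. The number of members grows and is bounded by the cost, so after finitely many steps no member has a chord.

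Consider the connected bipartite incidence graph between cycles and edges. Let $e=xy$ be an edge farthest from $e_0$ in this graph. Then $e\ne e_0$. The incidence graph stays connected when $e$ is deleted, because shortest paths from $e_0$ to the other edges avoid $e$ and every cycle contains another edge.

Now identify $x$ with $y$. Delete the triangles through $e$ and shorten the other cycles through $e$. The cost drops by $m_e$. Since there are no chords, no other member contains both $x$ and $y$, so we again have a family of cycles. For a common neighbor $w$ of $x$ and $y$, let $t_w$ be the number of copies of the triangle $xyw$, and write
\[
m_{xw}=a_w+t_w,\qquad m_{yw}=b_w+t_w .
\]
These two edges merge into an edge of multiplicity $a_w+b_w$. This number is positive. Otherwise $xw$, $yw$ and those triangles would form a whole component of the incidence graph without $e$, which forces $v=3$.

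The new incidence graph is obtained by deleting $e$ and, for each $w$, collapsing $xw$, $yw$ and the triangles $xyw$ to one node. Hence the new family is linked and spans $v-1$ vertices. Take the image of $e_0$ as its distinguished edge. By (iii), the merge at $w$ increases the penalty by at most $\lambda(t_w)$; if the merge involves $e_0$, the penalty does not increase at all. Since $\sum_wt_w\le m_e$, the change in $P$ is at most
\[
-m_e-u(m_e)+\gamma+\sum_w\lambda(t_w)\le-\lambda(m_e)+\sum_w\lambda(t_w)\le0 .
\]
The induction hypothesis completes the proof.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:comb}]
We may assume $v\ge3$. Then the $2$-connected pieces are themselves linked and cover the union. Order them so that each contains an \emph{entry edge}, which is $e_0$ for the first piece and an edge of an earlier piece for the others.

Decompose each of them into \emph{parts}: first a \emph{leading} cycle through the entry edge, then further cycles and doubled edges. This is possible because the piece has no bridge and its degrees are even. The cost of the piece is the sum of the costs of its cycles, plus $2$ for each non-leading part. Split the single-edge pieces into doubled edges as well, and list these last. Each of them accounts for a cost of at least $1$.

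Group all the cycles into maximal linked subfamilies. Their unions, together with the single edges lying in none of the cycles, partition the edges into classes $E_0\ni e_0,E_1,\dots,E_J$. Let $E_i$ span $v_i$ vertices. Each part lies in one class, to which we charge its share of the cost.

For $i\ge1$, consider the first listed part in $E_i$. It comes from a $2$-connected piece. It is not leading, because an entry edge other than $e_0$ belongs to an earlier part. So it brings the extra charge $2$. Let $e_i$ be one of its edges.

Suppose that $E_i$ comes from a family of cycles, and that $e\in E_i\setminus\{e_i\}$ has multiplicity $m$ in this family. Since $m_e$ is admissible, (i) shows that at least $u(m)$ doubled edges lie on $e$. By Lemma~\ref{lem:cycles}, the charge of $E_0$ is at least $\gamma(v_0-2)$, and for $i\ge1$ the charge is at least
\[
2+\gamma(v_i-2)+(\gamma-2)_+\ge\gamma(v_i-1).
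\]
If $E_i$ is a single edge, its charge is at least $2+u(2)\ge\gamma=\gamma(v_i-1)$ by (i) and (ii). Finally, $\sum_i(v_i-1)\ge v-1$ because the union is connected.
\end{proof}

\subsection{Bounds on cumulants}\label{sec:cum}

For the rest of Section 3 we condition on norms satisfying \eqref{eq:typical}. It suffices to prove the theorem uniformly over such norms. We need an Edgeworth expansion that is uniform in the number $v$ of vertices. Let $\mathbf g:=(g_{ij})_{i<j\le v}$, and let $\varphi$ be the standard Gaussian density on $\R^{\binom v2}$.

\begin{lemma}\label{lem:edgeworth}
There are polynomials $P_j$ in $x$ and $\xi$, not depending on $d$ and of degree at most $3j$ in $x$, with the following property. Let $|\psi(x)|\le(1+|x|)^q$ and $R\ge1$. Let $\Lambda:=(v+R+\log d)^{C}$ for a large constant $C=C(q)$, and suppose $\Lambda\tau\le1/2$. Then there is a function $M_\psi$, analytic on $|\zeta|\le1/\Lambda$, such that
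\[
|M_\psi|\le\Lambda,\qquad M_\psi(\tau)=\E\psi(\mathbf g),\qquad M_\psi(\zeta)=\sum_{j<R}\zeta^j\int\psi P_j\varphi+O(\zeta^R).
\]
\end{lemma}

\begin{proof}
Let $T_\zeta$ be the symmetric matrix with zero diagonal and entries $x_{ij}/((1+\zeta\xi_i)(1+\zeta\xi_j))$. By the formula for the density of a sample correlation matrix \cite[Section~5.1]{Mui82}, the density of $\mathbf g$ is proportional to
\[
w(x):=\varphi(0)\det(I+\tau T_\tau)^{(d-v-1)/2}\,\mathbf 1\{I+\tau T_\tau\succ0\}.
\]
Define
\begin{equation}\label{eq:U}
U(\zeta,x):=\frac{|x|^2}2+\frac{\zeta^{-2}-v-1}2\log\det(I+\zeta T_\zeta),
\end{equation}
and let $\beta(x):=C_0(v+\log d+|x|)^3$ for a large constant $C_0$. Expand the logarithm in traces, using $\operatorname{tr}T_\zeta=0$ and $\operatorname{tr}T_0^2=2|x|^2$. This shows that $U$ is analytic on $|\zeta|\le2/\beta$, with $|U|\le1$ and $U(0,x)=0$. Hence $e^U=\sum_j\zeta^jQ_j$ for polynomials $Q_j$ with $|Q_j|\le e(\beta/2)^j$. In particular, $Q_j$ has degree at most $3j$ in $x$. For all $x$,
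\[
\Big|w-\varphi\sum_{j<R}\tau^jQ_j\Big|\le6(\beta\tau)^R(\varphi+w).
\]
Indeed, if $\beta\tau\le1$ then $w=\varphi e^{U(\tau,\cdot)}$ and we sum the tail of the series. Otherwise we bound the two terms on the left separately.

Under both $\varphi$ and the law of $\mathbf g$, the coordinates are subgaussian, so $|x|$ has $L^m$ norm $O(v\sqrt m)$. Integrating the last display with $R=1$ gives $\int w\le2$. For general $R$, it follows that $\int\psi w=I_\psi(\tau)$ for a polynomial $I_\psi$ of degree at most $R$ whose $j$th coefficient is $\int\psi Q_j\varphi$ for $j<R$. For all $j\le R$, the $j$th coefficient is bounded by $\Lambda_0^{j+1}$, where $\Lambda_0$ is a fixed power of $v+R+\log d$.

Since $I_1(0)=1$, we have $|I_1|\ge2/3$ and $|I_\psi|\le2\Lambda_0$ on $|\zeta|\le1/(4\Lambda_0^2)$. Take $M_\psi:=I_\psi/I_1$, and define the $P_j$ by $\sum_j\zeta^jP_j=\sum_j\zeta^jQ_j\big/\sum_j\zeta^j\int Q_j\varphi$.
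\end{proof}

To identify the coefficients, keep $v$ and $\xi$ fixed and let $d\to\infty$. For a multigraph $W$, let $\kappa_W$ be the joint cumulant of $(g_e)_{e\in W}$, minus the corresponding cumulant under $\varphi$.

\begin{lemma}\label{lem:pieces}
We have $\kappa_W=0$ unless $W$ is a piece, in which case $\kappa_W=O(\tau^{\cost(W)})$.
\end{lemma}

\begin{proof}
The symmetry $\theta_i\mapsto-\theta_i$ forces even degrees. If the underlying graph is neither an edge nor $2$-connected, its edges split into two nonempty sets sharing at most one vertex. By rotation invariance the two sets of inner products are independent, so $\kappa_W=0$. For a doubled edge, $\kappa_W=(1+\tau\xi_i)^2(1+\tau\xi_j)^2-1=O(\tau)$.

For $|W|\ge3$, the claim is the classical bound for smooth functions of sample means \cite{JM62}, whose proof we recall. It suffices to treat the variables $\bar g_e$. For unconditioned Gaussian locations, put $\sigma_{ij}:=\sqrt d(\langle z_i,z_j\rangle-\mathbf 1\{i=j\})$. These are centered, and their joint cumulants of order $m$ are $O(\tau^{m-2})$. The Taylor expansion of
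\[
\bar g_{ij}=\sigma_{ij}(1+\tau\sigma_{ii})^{-1/2}(1+\tau\sigma_{jj})^{-1/2}
\]
in $\tau$ is valid to every order in every $L^q$. In the resulting expansion of the cumulant, $\tau^j$ multiplies joint cumulants of $|W|$ monomials in $\sigma$ of total degree $|W|+j$. By the Leonov--Shiryaev formula \cite{LS59}, each is a sum of products of cumulants, over the partitions of the factors that connect all the monomials. Such a partition has $b\le j+1$ blocks. The term is therefore $O(\tau^{j}\tau^{|W|+j-2b})=O(\tau^{|W|-2})$.
\end{proof}

In multi-index notation, we have the identity of formal series in $\tau$
\begin{equation}\label{eq:formal}
\sum_j\tau^j\int\psi P_j\varphi=\exp\Big(\sum_W\frac{\kappa_W}{W!}\partial_y^W\Big)\int\psi(x)\varphi(x-y)\,dx\,\Big|_{y=0}.
\end{equation}
For polynomial $\psi$, both sides are the expansion of $\E\psi(\mathbf g)$. At each order, both sides integrate $\psi$ against $\varphi$ times a polynomial. So the identity holds for all $\psi$ of polynomial growth.

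We now introduce the variables whose cumulants are needed. Assume $\eps<\gamma$, and set $\alpha:=\eps/(3\gamma)$ and $D:=\lfloor d^c\rfloor$. Fix an integer $K\ge24\gamma/\alpha$, with $K\ge\ell$ if $\ell<\infty$. Let $\E_y$ refer to a pair $x\sim\cN(y,1)$, $a\sim\mathrm{Bernoulli}(f(x))$. There is a bounded function $\eta(x,a)$ such that, for all polynomials $Q$ of degree less than $K$,
\[
\E_0[\eta\,a\,Q(x)]=\E_0Q(x),\qquad\E_0[\eta\,(1-a)\,Q(x)]=-\E_0Q(x).
\]
To see this, choose a symmetric bounded interval on which neither $f$ nor $1-f$ vanishes almost everywhere. Let $\eta(\cdot,1)$ and $\eta(\cdot,0)$ be polynomials of degree less than $K$ on this interval and zero outside. The two linear systems have positive definite matrices, so they have unique solutions. These are even if $f$ is even. The $j$th derivative of $\E_y\psi$ at $0$ is $\sqrt{j!}\,\E_0[\psi h_j]$, so
\begin{equation}\label{eq:eta}
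\E_y\eta=O(y^K),\qquad\Cov_y(\eta,a)=1+O(y^K).
\end{equation}
Put $\eta_e:=\eta(g_e,A_e)$ and
\[
Y:=X_{12}-\frac{a_r}{p(1-p)}(A_{12}-p).
\]
For sets $G$ and $H\ne\emptyset$ of vertex pairs, use joint cumulants $\kappa(\cdot)$ to define
\[
\mu(G):=\kappa\big(Y,(A_e)_{e\in G}\big),\qquad
\nu_H(G):=\kappa\big((\eta_e)_{e\in H},(A_e)_{e\in G}\big)-\mathbf 1\{G=H,\ |H|=1\}.
\]
Let $v_*(G)$ be the number of vertices of $G$ other than $1$ and $2$.

\begin{lemma}\label{lem:cumulants}
If $c$ is small, $d$ is large and $|G|,|H|\le D$, then
\[
\mu(G)^2\le d^{-\alpha}\,n^{-v_*(G)}d^{-\alpha|G|/3},\qquad
\nu_H(G)^2\le n^2d^{-8\gamma|H|}\,n^{-v_*(G)}d^{-\alpha|G|/3}.
\]
\end{lemma}

\begin{proof}
Let $V_1,\dots,V_N$ be the arguments of the cumulant. Each is a function of $(g_e,A_e)$ for one pair $e$. With commuting variables satisfying $t_i^2=0$, the cumulant is the coefficient of $t_1\cdots t_N$ in $\log\E\prod_i(1+t_iV_i)$. Let $L_e(y):=\log\E_y\prod(1+t_iV_i)$, where the product runs over the variables on $e$. By \eqref{eq:formal}, the expansion of the logarithm is
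\[
\log\Big[\exp\Big(\sum_W\frac{\kappa_W}{W!}\partial_y^W\Big)\exp\Big(\sum_eL_e(y_e)\Big)\Big]_{y=0}.
\]
By the product rule and the exponential formula, this is a sum over connected diagrams. A diagram consists of pieces and of nodes labeled by pairs. Each copy of an edge $e$ in a piece is joined by a line to a node labeled $e$. A piece has weight $\kappa_W$, and a node with $j$ lines has weight $L_e^{(j)}(0)$.

A connected diagram with no piece is a single node. It contributes zero to $\mu(G)$, because $\E_0Y=\Cov_0(Y,a)=0$. By \eqref{eq:eta}, it contributes exactly the subtracted indicator in the second cumulant.

In every other diagram, the pieces form a linked family and each node has $j\ge1$ lines. The union of the pieces is $G\cup\{12\}$ in the first case and $G\cup H$ in the second. On a pair that does not carry $Y$, the function $L_e$ is a linear combination of $\E_ya$, $\E_y\eta$ and $\Cov_y(\eta,a)$. So a node on this pair vanishes unless $j$ is admissible, and it involves $\eta_e$ only if $j\ge K$. By Lemma~\ref{lem:pieces}, Proposition~\ref{prop:comb} and $\cost(W)\ge|W|/3$, the two expansions vanish below the respective orders
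\[
R=\big\lceil\max\{\gamma v_*(G),\ |G|/3,\ 1\}\big\rceil,\qquad
R=\big\lceil\max\{\gamma(v_*(G)-2),\ |G|/3,\ K|H|/3\}\big\rceil.
\]

Write the cumulant in terms of moments, and replace each moment by the analytic function from Lemma~\ref{lem:edgeworth} with $q=2$. The result is bounded by $(CN\Lambda)^N$ on $|\zeta|\le1/\Lambda$ and vanishes to order $R$ at zero. By the Schwarz lemma, its value at $\tau$ is at most $(CN\Lambda)^N(\Lambda\tau)^R$ in absolute value. We have $N\le4R$ and $N,R=O(D)$. So for small $c$, the square of this bound is at most $d^{-(1-\alpha)R}$.

Finally, split $(1-\alpha)R=(1-3\alpha)R+\alpha R+\alpha R$ and apply the three lower bounds on $R$ in turn. The lemma follows from $d^{(1-3\alpha)\gamma}\ge n$ and $\alpha K/3\ge8\gamma$.
\end{proof}

\subsection{From cumulants to the risk}\label{sec:dual}

All sets of pairs below have size at most $D$. Let $\vartheta:=\|\eta\|_\infty^{-2}\le1$. For a function $\nu$ on such sets, let $[\nu]^2:=\sum_G(D/\vartheta)^{|G|}\nu(G)^2$. At most $n^{v}(2m+2)^{2m}$ sets have $|G|=m$ and $v_*(G)=v$, and necessarily $v\le2m$. So for small $c$, Lemma~\ref{lem:cumulants} gives
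\begin{equation}\label{eq:sums}
[\mu]^2\le2d^{-\alpha},\qquad\sum_{H\ne\emptyset}[\nu_H]\le2n\sum_{j\ge1}(n^2d^{-4\gamma})^j=o(1).
\end{equation}

Take commuting variables with $s_e^2=t_e^2=0$, and write $t^G:=\prod_{e\in G}t_e$, and likewise $s^H$, $A^G$ and $\eta^H$. Define the Wick polynomials $\chi_G$ by
\[
\sum_Gt^G\chi_G=\frac{\prod_e(1+t_eA_e)}{\E\prod_e(1+t_eA_e)},
\]
an identity that we use only for the coefficients with $|G|\le D$. Then $\E[Y\chi_G]=\mu(G)$, and $\chi_G$ equals $A^G$ plus terms of lower degree. So every polynomial of degree at most $D$ can be written as $\phi=\sum_G\phi_G\chi_G$. Give coefficient vectors the norm $\|\phi\|_\vartheta^2:=\sum_G\vartheta^{|G|}\phi_G^2$. By Cauchy--Schwarz,
\begin{equation}\label{eq:corr}
|\E[Y\phi]|\le[\mu]\,\|\phi\|_\vartheta .
\end{equation}
It remains to bound $\|\phi\|_\vartheta^2$ by a multiple of $\E\phi^2$. Define the linear map $(\mathcal M\phi)_H:=\E[\eta^H\phi]$.

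\emph{Step 1: $\mathcal M$ is close to the identity.} By the definition of cumulants, $\E[\eta^H\chi_G]$ is the coefficient of $s^Ht^G$ in
\[
\prod_e(1+s_et_e)\,\exp\Big(\sum_{H'\ne\emptyset}\sum_{G'}\nu_{H'}(G')s^{H'}t^{G'}\Big).
\]
Define $(T_H\phi)_J:=\sum_{G\cap J=\emptyset}\nu_H(G)\phi_{J\cup G}$ and $(S_H\phi)_J:=\mathbf 1\{H\subseteq J\}\phi_{J\setminus H}$. Comparing coefficients gives
\[
\mathcal M=I+\sum_{j\ge1}\frac1{j!}\sum_{H_1,\dots,H_j\ne\emptyset}S_{H_1}\cdots S_{H_j}T_{H_1}\cdots T_{H_j}.
\]
Each $S_H$ is a contraction. By Cauchy--Schwarz,
\[
\|T_H\phi\|_\vartheta^2\le[\nu_H]^2\sum_{J\cap G=\emptyset}D^{-|G|}\vartheta^{|J\cup G|}\phi_{J\cup G}^2\le(1+1/D)^D[\nu_H]^2\|\phi\|_\vartheta^2 .
\]
Hence $\mathcal M-I$ has norm at most $\exp(2\sum_H[\nu_H])-1$, which is $o(1)$ by \eqref{eq:sums}.

\emph{Step 2: $\|\mathcal M\phi\|_\vartheta^2\le2\E\phi^2$.} It suffices to show that the Gram matrix of the variables $\vartheta^{|H|/2}\eta^H$ has norm at most $2$. These variables are bounded by $1$.

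Let $m:=|H\triangle H'|\ge1$. The function $\E[\eta^H\eta^{H'}\mid\mathbf g]$ is a product over pairs, and $m$ of its factors are orthogonal to all polynomials of degree less than $K$. So it is orthogonal to $P_j$ whenever $3j<Km$. By Lemma~\ref{lem:edgeworth} and the Schwarz lemma, the $(H,H')$ entry of the Gram matrix is at most $\Lambda(\Lambda\tau)^{Km/3}\le d^{-3\gamma m}$ in absolute value. Each absolute row sum is thus at most $(1+d^{-3\gamma})^{n^2}\le2$.

The two steps and \eqref{eq:corr} give $|\E[Y\phi]|\le o(1)\sqrt{\E\phi^2}$ uniformly in $\phi$. Therefore
\[
\E(Y-\phi)^2\ge\E Y^2-o(1)=1-\frac{a_r^2}{p(1-p)}-o(1).
\]
Since $X_{12}-Y$ has degree at most one in $A$, the same bound holds with $X_{12}$ in place of $Y$. By symmetry it holds for every pair. \qed

\section{Proof of Theorem~\ref{thm:upper}}

It suffices to obtain vanishing average risk over the pairs within some set of vertices. Indeed, the model is exchangeable, so a random relabeling turns any given pair into a uniformly random pair of that set, and we can run the algorithm once for each pair. For the same reason we may discard vertices. So assume $n=\lceil d^{\gamma+\eps}\rceil$, with $\eps$ as small as we like.

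For statements that hold in probability, we condition on the event \eqref{eq:typical}, which keeps the locations i.i.d.\ and rotation invariant. In this section, $\lesssim$ hides factors $d^{o(1)}$, and for random quantities it holds with probability $1-o(1)$. Matrices defined by functions of pairs have zero diagonal. Let $B_{ij}:=A_{ij}-p$.

After some preparation, we estimate $|g_{ij}|$ in two cases, and then obtain $X_{ij}$.

\subsection{Spectral filtering}

By \eqref{eq:addition}, the integral operator with kernel $\sum_j\beta_j(\xi_1,\xi_2)q_j(\bar g_{12})$ has norm at most $\sup_j\|\beta_j\|_\infty N_j^{-1/2}$. The next lemma transfers this to matrices, using the decoupling argument of \cite{KRM25,FZ26}.

\begin{lemma}\label{lem:norm}
Let $Z_{ij}=\psi(z_i,z_j,A_{ij})$ define a symmetric matrix, with $\|Z_{12}\|_{L^q}\lesssim1$ for every fixed $q$. Suppose that the kernel $\bar\psi:=\E[Z_{12}\mid z_1,z_2]$ has operator norm at most $\rho$. Then $\E\|Z\|^2\lesssim n^2\rho^2+n$.
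\end{lemma}

\begin{proof}
For at most $n$ independent vectors $v_i$ in a Hilbert space, Rudelson's inequality \cite{Rud99}, applied in their span after symmetrization, gives
\[
\E\Big\|\sum_iv_i\otimes v_i\Big\|\le2\Big\|\sum_i\E\,v_i\otimes v_i\Big\|+C\log n\;\E\max_i\|v_i\|^2 .
\]
The matrix $Z$ is four times the average of its blocks $Z_{S\times S^c}$ over all $S\subseteq[n]$, so it suffices to bound one block. Given $(z_j)_{j\notin S}$, its rows are i.i.d., with second moment matrix $\Sigma$, say. Thus $\E\|Z_{S\times S^c}\|^2\lesssim n\E\|\Sigma\|+n$. Up to a diagonal matrix of expected norm $\lesssim1$, $\Sigma$ is the Gram matrix of the independent functions $\bar\psi(z_j,\cdot)$. A second use of the inequality gives $\E\|\Sigma\|\lesssim n\rho^2+1$.
\end{proof}

Let $\Pi_jM$ be a best approximation of $M$ of rank at most $\lceil d^j\log d\rceil$. Let $\psi(\xi,\xi',x,a)$ be a fixed function of polynomial growth, symmetric in $\xi$ and $\xi'$. We also write $\psi$ for the matrix with entries $\psi(\xi_i,\xi_j,g_{ij},A_{ij})$, and we set $\psi_m(\xi,\xi'):=\E_0[\psi(\xi,\xi',x,a)h_m(x)]$.

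\begin{lemma}\label{lem:filter}
Let $0\le j\le\gamma$ be an integer. Suppose that $M=\psi+E_1+E_2$, where $\|E_1\|_F=o_P(n)$ and $\|E_2\|=o_P(n/\sqrt{d^j\log d})$. Then $\|\Pi_jM-\sum_{m\le j}\psi_mh_m\|_F=o_P(n)$.
\end{lemma}

\begin{proof}
Let $S$ have rank at most $N$, and let $\hat S$ be a best rank-$N$ approximation of $S+E_1+E_2$. Then $\|\hat S-S\|_F^2\le2\langle E_1+E_2,\hat S-S\rangle$, so
\begin{equation}\label{eq:denoise}
\|\hat S-S\|_F\le2\|E_1\|_F+2\sqrt{2N}\|E_2\| .
\end{equation}
Let $\bar\psi$ be the conditional mean of $\psi$ given the locations. In $L^2$ of the limiting Gaussian law, approximate it within $\delta$ by a polynomial $\sum_mc_m(\xi,\xi')h_m(x)$ with symmetric $c_m$. Replacing $h_m(g_{12})$ by $q_m(\bar g_{12})$ changes this by $o(1)$ in $L^2$.

By \eqref{eq:addition}, the terms with $m\le j$ form a matrix of rank $O(d^j)$ once their diagonal is restored. That diagonal has Frobenius norm $\lesssim\sqrt{nd^j}$, which is negligible. By Lemma~\ref{lem:norm}, the terms with $m>j$ together with $\psi-\bar\psi$ have spectral norm $\lesssim nd^{-(j+1)/2}+\sqrt n$, so they can be added to $E_2$. Apply \eqref{eq:denoise} and let $\delta\to0$.
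\end{proof}

Call a function of pairs \emph{estimable} if some polynomial-time estimate has error tending to zero in probability at a uniformly random pair. This property is preserved by the elementary maps used below, which are continuous almost everywhere under the limiting law. If $\psi$ is bounded and estimable, the clipped estimate has Frobenius error $o_P(n)$, so Lemma~\ref{lem:filter} applies to it.

Expand $f(g_{12})-p=\sum_jb_j(\xi_1,\xi_2)q_j(\bar g_{12})$, where $\sum_jb_j^2\le1$.

\begin{lemma}\label{lem:coeff}
Let $0\le j\le k$ and $m:=\lceil(k-j)/2\rceil$. There is a fixed polynomial $\pi_j(\xi,\xi')$ such that $\|\tau^{-m}b_j-\pi_j\|_\infty\lesssim\tau$. It is nonzero if $k-j$ is even, and $\pi_k=a_k$.
\end{lemma}

\begin{proof}
Apply Lemma~\ref{lem:edgeworth} with $v=2$. In \eqref{eq:U}, the coefficient of $\zeta^i$ has degree at most $2i$ in $x$. The terms attaining this bound are $\zeta(\xi+\xi')x^2-\zeta^2x^4/4$. Hence $P_i$ has degree at most $2i$, and its coefficient of $x^{2i}$ is a polynomial in $\xi+\xi'$ with leading term $(\xi+\xi')^i/i!$.

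Given the norms, $q_j(\bar g_{12})$ is a polynomial of degree $j$ in $g_{12}$, whose coefficients differ from those of $h_j$ by $\lesssim\tau$. Since $f-p$ is orthogonal to polynomials of degree less than $k$, the terms of order $i<m$ in the expansion of $b_j$ vanish. The next term gives $\pi_j=\E[(f(g)-p)h_j(g)P_m(g)]$. If $j+2m=k$, this is a nonzero multiple of the coefficient of $x^{2m}$ in $P_m$.
\end{proof}

\subsection{Case $k$ odd or $\gamma=(k+2)/2$}\label{sec:paths}

Let $j=1$ if $k$ is odd and $j=2$ otherwise, so that $\gamma=(k+j)/2$. Consider $M:=d^{(k-j)/4}B$. By Lemma~\ref{lem:coeff}, its components of degree at most $j$ add up to $\pi_jh_j$, up to Frobenius error $o_P(n)$. The components of $f-p$ of higher degree have operator norm $\lesssim d^{-(k+j+1)/4}$. By Lemma~\ref{lem:norm}, the remaining part $E_2$ of $M$ satisfies
\[
\frac{d^{j/2}}n\|E_2\|\lesssim d^{(k+j)/4}\big(d^{-(k+j+1)/4}+n^{-1/2}\big)\le d^{-1/4}+d^{-\eps/2}.
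\]
By Lemma~\ref{lem:filter}, $Z:=\pi_j(\xi,\xi')h_j(x)$ is estimable.

We now remove the factor $\pi_j$, which is nonzero almost everywhere. Apply $\Pi_0$ to the estimate of $e^{-|Z|}$. This estimates $\E\exp(-t|h_j(g)|)$ at $t=|\pi_j|$, a continuous and strictly decreasing function of $t$. So $|\pi_j|$ is estimable. If $j=1$, we obtain $|x|=|Z|/|\pi_j|$.

If $j=2$, also apply $\Pi_0$ to the estimate of $\operatorname{sign}Z$. This estimates $\operatorname{sign}(\pi_j)\,\E\operatorname{sign}(g^2-1)$, and the last expectation is nonzero. So $\pi_j$ is estimable, and hence so are $h_2(x)$ and $|x|$.

\subsection{Case $k$ even and $\gamma<(k+2)/2$}

In this case $\ell=sk+1$ for an integer $s\ge1$, and $\gamma=(sk+1)/(s+1)$. We may assume $n\le d^{(k+2)/2}\le d^k$. Split the vertices into sets $U,S_1,\dots,S_s$ of nearly equal size. For $w\notin U$, let $v_w:=(B_{iw})_{i\in U}$, and define
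\[
C_t:=\frac{d^{k/2}}{|S_t|}\sum_{w\in S_t}v_wv_w^\top,\qquad M:=B_{U\times U}\circ C_1\circ\dots\circ C_s .
\]
Thus $M_{ij}$ is a signed count of books with spine $ij$ and $s$ pages. Let $\mathcal F$ be generated by the locations and edges within $U$. Given $\mathcal F$, the pairs $(z_w,v_w)$ are i.i.d.

\emph{The mean.} By \eqref{eq:addition}, the off-diagonal entries of $\E[C_t\mid\mathcal F]$ are given by
\[
\Phi_{12}=\sum_jd^{k/2}N_j^{-1/2}\,\E_\xi[b_j(\xi_1,\xi)b_j(\xi_2,\xi)]\,q_j(\bar g_{12}).
\]
The sum over $j>J$ is bounded by $d^{k/2}$ and has $L^2$ norm at most $d^{k/2}N_J^{-1/2}$. So it tends to zero in any given $L^q$ if $J$ is a large constant. Each fixed term with $j>k$ also tends to zero in $L^q$. By Lemma~\ref{lem:coeff}, so does each term with odd $j<k$, while the terms with even $j\le k$ converge. We obtain
\[
\Phi_{12}-\Psi(\xi_1,\xi_2,g_{12})\to0\quad\text{in every }L^q,
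\]
where $\Psi(\xi,\xi',x)$ is a fixed polynomial, even in $x$, whose leading term in $x$ is $a_k^2x^k$. In particular, $\max_{i\ne j}|\Phi_{ij}|\lesssim1$.

Put $\psi:=(a-p)\Psi^s$. The polynomial $x\Psi^s$ is odd in $x$ and has degree $\ell$. By the definition of $\ell$,
\begin{equation}\label{eq:signal}
\psi_1=a_k^{2s}\sqrt{\ell!}\,a_\ell ,
\end{equation}
which is a nonzero constant.

\emph{The fluctuation.} Let $\tilde v_w:=(B_{iw}-b_0(\xi_i,\xi_w))_{i\in U}$, and define
\[
\Sigma:=\E[\tilde v_w\tilde v_w^\top\mid\mathcal F],\qquad\Delta_t:=\frac{d^{k/2}}{|S_t|}\sum_{w\in S_t}(\tilde v_w\tilde v_w^\top-\Sigma).
\]
The entries of $v_wv_w^\top-\tilde v_w\tilde v_w^\top$ are $\lesssim d^{-k/4}$ by Lemma~\ref{lem:coeff}. By Hoeffding's inequality, the off-diagonal entries of $C_t-\Delta_t$ differ from those of $\Phi$ by $\lesssim d^{k/4}n^{-1/2}\le d^{-1/4}$. Expand $M$ using $C_t=(C_t-\Delta_t)+\Delta_t$. The term in which every factor is $C_t-\Delta_t$ equals $\psi$ up to Frobenius error $o_P(n)$.

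We bound the other terms in spectral norm. The kernel $f-p-b_0$ has operator norm $\lesssim d^{-(k+2)/4}\le n^{-1/2}$. So Lemma~\ref{lem:norm} and Jensen's inequality give $\|\Sigma\|\lesssim1$.

Let $Q$ be a symmetric matrix that is independent of $(\tilde v_w)_{w\in S_t}$ given $\mathcal F$, and condition on $Q$ and $\mathcal F$. With $V_w:=\operatorname{diag}(\tilde v_w)$, we have $Q\circ\tilde v_w\tilde v_w^\top=V_wQV_w$. Moreover,
\[
\|V_wQV_w\|\le C\|Q\|,\qquad\|\E(V_wQV_w)^2\|\le C\|Q^2\circ\Sigma\|\le C\|\Sigma\|\max_i(Q^2)_{ii},
\]
where the last step is Schur's inequality. The matrix Bernstein inequality \cite{Tro15} states that independent centered symmetric matrices $Z_w$ of size at most $n$ and norm at most $b$ satisfy
\[
\E\Big\|\sum_wZ_w\Big\|\le C\Big\|\sum_w\E Z_w^2\Big\|^{1/2}\sqrt{\log n}+Cb\log n .
\]
Use it once with the variance bound above, and once with the trivial variance bound $C\|Q\|^2$. Since $\|Q\|\le n\max|Q_{ij}|$, we get
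\[
\|Q\circ\Delta_t\|\lesssim d^{k/2}\max_{i,j}|Q_{ij}|,\qquad\|Q\circ\Delta_t\|\lesssim d^{k/2}n^{-1/2}\|Q\| .
\]

Consider the term with factors $\Delta_t$ for $t$ in a nonempty set $I$. The product $Q$ of its other factors has entries $\lesssim1$ and does not involve the sets $S_t$ with $t\in I$. Apply the first bound to one $\Delta_t$ and the second bound to each of the rest. Since $n\le d^k$, the norm of the term is
\[
\lesssim d^{k/2}\big(d^{k/2}n^{-1/2}\big)^{s-1}=\frac n{\sqrt d}\Big(\frac{d^\gamma}n\Big)^{(s+1)/2}.
\]
So Lemma~\ref{lem:filter} applies on $U$ with $j=0$ and $j=1$. By \eqref{eq:signal}, $(\Pi_1M-\Pi_0M)/\psi_1$ estimates $(g_{ij})$ on $U$.

\subsection{Recovering the estimand}

In both cases, $|g_{ij}|$ is estimable on a set of order $n$ vertices. If $r=1$, then $f$ is not even, so there is a bounded piecewise linear continuous function $\chi$ with $\E[f(g)\chi(|g|)g]\ne0$. Take $\psi:=a\chi(|x|)$. If $r=2$, then $\gamma\ge2$, and we take $\psi:=e^{-x^2}$.

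In either case, $\psi$ is bounded and estimable, and $\psi_r$ is a nonzero constant. Let $M$ be its clipped estimate and set $\hat X:=(\Pi_rM-\Pi_{r-1}M)/\psi_r$. Lemma~\ref{lem:filter} gives $\|\hat X-X\|_F=o_P(n)$. Since $\|\hat X\|_F\le Cn$ always, and $\|X\|_F^2/n^2$ is uniformly integrable, the risk tends to zero. \qed

\section{Proof of Theorem~\ref{thm:stat}}

\subsection{Case $n=O(d)$}

Let $\Gamma$ be the Gram matrix of the locations. Theorem~2.2 of \cite{MZ24} gives a constant $c_0>0$ such that, for $0<\delta<c_0$,
\[
\frac d{n(n+1)}\E\|\Gamma-\hat\Gamma\|_F^2\le\delta\quad\Longrightarrow\quad I(\Gamma;\hat\Gamma)\ge c_0\,n\min\{n,d\}\log(1/\delta).
\]
Suppose that the risk tends to zero along a subsequence with $n=O(d)$. Then $A$ and the signs of the $g_{ij}$ determine an estimate $\hat\Gamma$ with $\delta\to0$. Here we estimate the diagonal by $1$, and for $r=2$ we use $(\sqrt{y_+}-|x|)^2\le|y-x^2|$. These data consist of fewer than $n^2$ bits, which is a contradiction.

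\subsection{Case $n/d\to\infty$}

Let $(z_i')$ be a sample from the posterior, independent of $(z_i)$ given $A$, and define $g'_{ij}$ from it. The pairs $(z_i,z_i')$ are exchangeable, and each of the two sequences is i.i.d.\ Gaussian. The minimum risk equals $\frac12\E(h_r(g_{12})-h_r(g'_{12}))^2$. Passing to a subsequence, assume that $(g_{12},g'_{12})$ converges in law to a pair $(g,g')$, which has standard Gaussian marginals.

\begin{lemma}\label{lem:prob}
We have $f(g)=f(g')$ almost surely.
\end{lemma}

\begin{proof}
Fix $\delta\in(0,1)$ and a Lipschitz function $\tilde f:\R\to[0,1]$. Obtain $\tilde z_i$ by rounding the coordinates of $z_i$ toward zero to multiples of $\delta/\sqrt d$, but set $\tilde z_i=0$ if $\|z_i\|>2$. There are at most $(C/\delta)^d$ possible values. By sign symmetry, $\E\tilde z_i\tilde z_i^\top\preceq I_d/d$, so $\E(g_{12}-\sqrt d\langle\tilde z_1,\tilde z_2\rangle)^2\le4\delta^2+o(1)$.

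Let $\mathcal Q$ be the set of possible matrices $(\tilde f(\sqrt d\langle\tilde z_i,\tilde z_j\rangle))$, and let $\hat Q\in\mathcal Q$ be closest to $A$. With $F:=(f(g_{ij}))$,
\[
\|\hat Q-F\|_F^2\le\min_{Q\in\mathcal Q}\|Q-F\|_F^2+4\max_{Q\in\mathcal Q}|\langle A-F,Q\rangle| .
\]
By Hoeffding's inequality, the maximum has expectation $O(n\sqrt{nd\log(C/\delta)})=o(n^2)$. Choose $\tilde f$ close to $f$ in Gaussian $L^2$, and then $\delta$ small. This shows that $F$ can be estimated consistently, so $\E(f(g_{12})-f(g'_{12}))^2\to0$. The marginals converge in total variation, so approximating $f$ by continuous functions lets us pass to the limit.
\end{proof}

The kernel may be far from injective, so we need a further constraint on $(g,g')$. The following lemma holds for any exchangeable coupling of two Gaussian samples with $n\gg d$. Its proof uses the conditioning argument of \cite{Mon08,RT12}.

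\begin{lemma}\label{lem:rigid}
We have $\E[h_i(g)h_j(g')]=0$ whenever $i\ne j$.
\end{lemma}

\begin{proof}
By symmetry, let $i<j$. Suppose first that $(z_1,z_1')$ and $(z_2,z_2')$ are i.i.d. By \eqref{eq:addition} and Bessel's inequality,
\begin{equation}\label{eq:bessel}
0\le\E[q_i(\bar g_{12})q_j(\bar g'_{12})]=\frac1{\sqrt{N_iN_j}}\sum_{a,b}\big(\E[Y_{i,a}(\theta_1)Y_{j,b}(\theta_1')]\big)^2\le\sqrt{N_i/N_j}\to0 .
\end{equation}
The same bound holds for a mixture of such laws, provided that each has $\cN(0,I_d/d)$ marginals. We reduce the general case to this one.

Let $\delta:=d/n$ and $\omega:=\sqrt\delta\log(1/\delta)\to0$. Let $x_i$ be $\sqrt{1-\delta}\,z_i$ plus independent $\cN(0,\delta I_d/d)$ noise. Define $x_i'$ in the same way and put $w_i:=(x_i,x_i')$. The $x_i$ are i.i.d.\ $\cN(0,I_d/d)$, and the noise does not change the limit $(g,g')$. The capacity of the Gaussian channel gives $I(w_S;w_{S^c})\le|S|\,d\log(1/\delta)$ for every $S\subseteq[n]$.

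Take $S=\{1\}$ and use the chain rule and exchangeability. We find $m<\lceil\sqrt{nd}\rceil$ such that $\mathcal P:=(w_{n-m+1},\dots,w_n)$ satisfies $I(w_1;w_2\mid\mathcal P)\le\omega$. Since the $x_i$ are independent, we also have
\[
I(x_1;\mathcal P)\le\frac{I(x_1,\dots,x_{n-m};\mathcal P)}{n-m}\le\frac{md\log(1/\delta)}{n-m}=O(\omega d).
\]
Talagrand's inequality \cite{Tal96} bounds the squared $2$-Wasserstein distance to $\cN(0,I_d/d)$ by $2/d$ times the relative entropy. So there is a vector $y$ whose law given $\mathcal P$ is exactly $\cN(0,I_d/d)$, with $\E\|y-x_1\|^2=O(\omega)$. Construct $y'$ from $x_1'$ in the same way. Given $\mathcal P$, let $(\tilde x,\tilde x',\tilde y,\tilde y')$ be an independent copy of $(x_1,x_1',y,y')$. By Pinsker's inequality, $\sqrt d(\langle x_1,\tilde x\rangle,\langle x_1',\tilde x'\rangle)$ also converges in law to $(g,g')$.

Next, write $\langle x_1,\tilde x\rangle-\langle y,\tilde y\rangle=\langle y,\tilde x-\tilde y\rangle+\langle x_1-y,\tilde x\rangle$. The first term has mean square $O(\omega/d)$. The second has mean square $\E\operatorname{tr}(\Omega\Sigma)$, where $\Omega$ and $\Sigma$ are the second moment matrices of $x_1-y$ and $x_1$ given $\mathcal P$.

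By exchangeability, $\Sigma$ is the conditional mean of $(n-m)^{-1}\sum_{a\le n-m}x_ax_a^\top$. Hence $\E\|\Sigma-I_d/d\|_F^2=O(1/n)$. Also $0\preceq\Omega\preceq2\Sigma+2I_d/d$, so $\E\|\Omega\|_F^2=O(1/d)$. By Cauchy--Schwarz,
\[
d\,\E\operatorname{tr}(\Omega\Sigma)\le\E\operatorname{tr}\Omega+O(\sqrt{d/n})\to0 .
\]
The same holds for the primed vectors. Thus $\sqrt d(\langle y,\tilde y\rangle,\langle y',\tilde y'\rangle)$ converges in law to $(g,g')$. Given $\mathcal P$, the bound \eqref{eq:bessel} applies to $(y,y')$ and $(\tilde y,\tilde y')$. All moments are bounded, so we may pass to the limit.
\end{proof}

Let $\rho_j:=\E[h_j(g)h_j(g')]\le1$. Lemmas~\ref{lem:prob} and~\ref{lem:rigid} give
\[
\sum_ja_j^2=\E[f(g)f(g')]=\sum_ja_j^2\rho_j .
\]
So $h_j(g)=h_j(g')$ almost surely whenever $a_j\ne0$. Take $j=\ell$ if $r=1$, and $j=k$ if $r=2$. When $|g|$ is large enough, this equation forces $g'=g$ in the first case and $g'=\pm g$ in the second. Thus $h_r(g')=h_r(g)$ on an event of the form $\{|g|>T\}$.

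On the other hand, Lemma~\ref{lem:rigid} gives $\E[h_r(g')\mid g]=\rho_rh_r(g)$. Comparing the two on that event shows $\rho_r=1$. So the minimum risk tends to $1-\rho_r=0$. \qed

\begin{thebibliography}{CMSW25}
\bibitem[BB24]{BB24} K. Bangachev and G. Bresler. On the Fourier coefficients of high-dimensional random geometric graphs. arXiv:2402.12589, 2024.
\bibitem[BDER16]{BDER16} S. Bubeck, J. Ding, R. Eldan and M. R\'acz. Testing for high-dimensional geometry in random graphs. \emph{Random Structures Algorithms}, 2016.
\bibitem[BHJK25]{BHJK25} R.-D. Buhai, J.-T. Hsieh, A. Jain and P. Kothari. The quasi-polynomial low-degree conjecture is false. Preprint, 2025.
\bibitem[CGGV25]{CGGV25} A. Carpentier, S. M. Giancola, C. Giraud and N. Verzelen. Low-degree lower bounds via almost orthonormal bases. Preprint, 2025.
\bibitem[CGV25]{CGV25} A. Carpentier, C. Giraud and N. Verzelen. Phase transition for stochastic block model with more than $\sqrt n$ communities. Preprint, 2025.
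\bibitem[CMSW25]{CMSW25} B. Chin, E. Mossel, Y. Sohn and A. Wein. Stochastic block models with many communities and the Kesten--Stigum bound. \emph{COLT}, 2025.
\bibitem[DPLB24]{DPLB24} A. Damian, L. Pillaud-Vivien, J. Lee and J. Bruna. Computational-statistical gaps in Gaussian single-index models. \emph{COLT}, 2024.
\bibitem[DX13]{DX13} F. Dai and Y. Xu. \emph{Approximation Theory and Harmonic Analysis on Spheres and Balls}. Springer, 2013.
\bibitem[FZ26]{FZ26} M. Fernandez V and Y. Zhu. Spectral concentration and recovery in sparse high-dimensional random geometric graphs. arXiv:2607.14304, 2026.
\bibitem[HL26]{HL26} D. Huang and S. Li. Detecting random geometric graphs with general kernel. arXiv:2610.12765, 2026.
\bibitem[HRH02]{HRH02} P. Hoff, A. Raftery and M. Handcock. Latent space approaches to social network analysis. \emph{J. Amer. Statist. Assoc.}, 2002.
\bibitem[JM62]{JM62} G. S. James and A. J. Mayne. Cumulants of functions of random variables. \emph{Sankhy\=a A}, 1962.
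\bibitem[KRM25]{KRM25} C. Kaushik, J. Romberg and V. Muthukumar. A general technique for approximating high-dimensional empirical kernel matrices. Preprint, 2025.
\bibitem[LS59]{LS59} V. P. Leonov and A. N. Shiryaev. On a method of calculation of semi-invariants. \emph{Theory Probab. Appl.}, 1959.
\bibitem[LS23]{LS23} S. Li and T. Schramm. Spectral clustering in the Gaussian mixture block model. Preprint, 2023.
\bibitem[MM26]{MM26} C. Mao and V. Muthukumar. Recovery of latent inner products from an anisotropic Gaussian random geometric graph. arXiv:2607.23723, 2026.
\bibitem[Mon08]{Mon08} A. Montanari. Estimating random variables from random sparse observations. \emph{European Trans. Telecommunications}, 2008.
\bibitem[Mui82]{Mui82} R. J. Muirhead. \emph{Aspects of Multivariate Statistical Theory}. Wiley, 1982.
\bibitem[MWX26]{MWX26} C. Mao, Y. Wu and J. Xu. Random geometric graphs with smooth kernels: sharp detection threshold and a spectral conjecture. arXiv:2602.14998, 2026.
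\bibitem[MZ24]{MZ24} C. Mao and S. Zhang. Impossibility of latent inner product recovery via rate distortion. arXiv:2407.11932, 2024.
\bibitem[Pen03]{Pen03} M. Penrose. \emph{Random Geometric Graphs}. Oxford University Press, 2003.
\bibitem[RT12]{RT12} P. Raghavendra and N. Tan. Approximating CSPs with global cardinality constraints using SDP hierarchies. \emph{SODA}, 2012.
\bibitem[Rud99]{Rud99} M. Rudelson. Random vectors in the isotropic position. \emph{J. Funct. Anal.}, 1999.
\bibitem[SW22]{SW22} T. Schramm and A. Wein. Computational barriers to estimation from low-degree polynomials. \emph{Ann. Statist.}, 2022.
\bibitem[SW25]{SW25} Y. Sohn and A. Wein. Sharp phase transitions in estimation with low-degree polynomials. \emph{STOC}, 2025.
\bibitem[Tal96]{Tal96} M. Talagrand. Transportation cost for Gaussian and other product measures. \emph{Geom. Funct. Anal.}, 1996.
\bibitem[Tro15]{Tro15} J. Tropp. An introduction to matrix concentration inequalities. \emph{Found. Trends Mach. Learn.}, 2015.
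\end{thebibliography}

\end{document}
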